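# How far de-correlation can reach: Sharp limits on distance coding by heterogeneous grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Variability within a grid module makes population activity de-correlate with distance. Dasbehera, Dogra and Redman proposed this as a distance code and found a trade-off: with Gaussian variability, the distance to the best-encoded location (the "sweet spot") is inversely proportional to the distinguishability there. We determine how far a module of $N$ cells can improve on this. We study the noise-free inner product of population vectors at multiples of the grid spacing, for bounded variability and tuning curves with finitely many Fourier modes, all with positive coefficients. We show that the range of monotonic decay, multiplied by the peak distinguishability, can be of order $N/\log N$ and no larger. For a sweet spot within the first two-thirds of that range, the largest product of distance and distinguishability is of order $N/\log^2N$. Both laws hold in one dimension and along a grid axis in two dimensions. Finally, when cells are sampled independently, the first product is at most of order $\sqrt N$ in probability, and a suitable distribution attains this up to a factor $\sqrt{\log N}$. The trade-off is therefore set by the number of cells and by how their spacings are chosen.

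## Author Summary

Grid cells with slightly different spacings drift out of register as an animal moves, so the similarity between current and initial activity can signal distance. It has seemed that such a population must choose between discriminating distances well and covering many of them. We show, in an idealized model, that a large population can do both, and we find the exact rate at which its best performance grows with its size. Reaching this limit requires the spacings to be coordinated across cells. Spacings drawn independently achieve roughly its square root.

## 1 Introduction

Grid cells fire on a periodic lattice of locations [1] and are grouped into modules [2]. Cells within a module differ slightly in spacing and orientation [3]. Dasbehera et al. (2025) [4] showed that these differences make the population vector correlation decay across multiples of the grid spacing. Unlike the combinatorial code formed by several modules [5], the resulting code can be read from one number, since a lower correlation signals a longer distance.

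Their central quantitative finding is a trade-off. Distinguishability is measured by the difference of correlation (DoC) between neighboring multiples of the spacing $\lambda$. For Gaussian spacings with standard deviation $\sigma_\lambda$, their leading-harmonic theory places the largest DoC at $n^*=\lambda/(\sqrt2\pi\sigma_\lambda)$ spacings, with value $\sqrt2\pi\sigma_\lambda/(\sqrt e\lambda)$. Hence
$$n^*\cdot\mathrm{DoC}_{\max}=e^{-1/2}.$$
No choice of $\lambda$ or $\sigma_\lambda$ changes this product.

That theory averages over a distribution of cells. The correlation of an actual module is a finite sum of cosines, whose oscillations eventually destroy monotonicity. This raises a question that the averaged theory cannot answer. If we may choose the properties of all $N$ cells, how much range and distinguishability can we have at once?

Here, we answer this question up to constant factors, in the noise-free model with finitely many Fourier modes and bounded variability described in Sec. 2.1. First, we show that the best product of monotonic range and peak DoC has order $N/\log N$ (Sec. 2.2). Next, we show that the best product of location and DoC, for a sweet spot in the interior of the range, has order $N/\log^2N$ (Sec. 2.3). We then bound what independent sampling can achieve (Sec. 2.4). Finally, we give weaker extensions to Gaussian firing fields and to comparisons across directions (Sec. 2.5). All proofs are in Sec. 4.

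## 2 Results

### 2.1 Population vector correlation of a finite module

Let $\Lambda$ be $\mathbb Z$ in one dimension (1D), or the triangular lattice $\mathbb Z+e^{i\pi/3}\mathbb Z$ in two dimensions (2D). We fix a tuning curve
$$\rho(x)=\sum_{\xi\in\Xi}a_\xi\cos(\xi\cdot x),\qquad a_\xi>0,\qquad\sum_\xi a_\xi=1,$$
where $\Xi$ is a finite subset of the reciprocal lattice that spans the space. This includes the three-cosine ratemap simulated in [4] and its restriction to 1D. We call these two the *standard* tuning curves.

Cell $i$ has spacing $\lambda_i$ and orientation $\theta_i$, with $\theta_i=0$ in 1D. Its *detuning* is $z_i=(\lambda/\lambda_i)e^{-\mathrm i\theta_i}-1$. At position $\lambda x$, with $x\in\Lambda$, its activity is $\rho(x+z_ix)=\rho(z_ix)$. We define
$$C(x)=\frac1N\sum_{i=1}^N\rho(z_ix).\tag{1}$$
For cells locked to the starting location, this is the inner product of the population vectors at $0$ and $\lambda x$, scaled so that $C(0)=1$. It is also proportional to the input to the thresholded neuron of [4]. For uniformly distributed phases, the expected inner product has the same form, with $\rho$ replaced by its normalized autocorrelation.

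We measure heterogeneity by
$$\sigma^2=\frac1N\sum_i|z_i|^2,$$
which is $(\sigma_\lambda/\lambda)^2+\sigma_\theta^2$ to leading order. Put $H=\max_\Xi|\xi|$. We call a module *narrow* if $|z_i|\le\pi/(2H)$ for all $i$. For the standard tuning curves, this permits detunings of 25% in 1D and 21% in 2D.

A module *has range* $L$ if $C(0)\ge C(1)\ge\dots\ge C(L)$. In 2D, these points lie on the $x$-axis. Within the range, the DoC of [4] equals
$$D(n)=\tfrac12\,[C(n-1)-C(n+1)].$$

Throughout, $N$ is sufficiently large. The threshold for $N$, the constants $\sigma_0$ and $n_0$, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\rho$, unless stated otherwise.

### 2.2 The best product of range and distinguishability has order $N/\log N$

**Theorem 1.**

*(a) Every narrow module of $N$ cells with range $L$ satisfies*
$$\max_n D(n)\lesssim\sigma\lesssim\frac{N}{L\log N}.$$

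*(b) For every $0<\sigma\le\sigma_0$, there is a narrow module of $N$ cells with heterogeneity $\sigma$ and range $L\asymp N/(\sigma\log N)$, for which*
$$\max_{1\le n<L}D(n)\asymp\sigma,\qquad D(n)\gtrsim\min\{\sigma^2n,\,1/L\}\quad(1\le n<L).$$
*Only the spacings vary. In 2D, $C$ decreases strictly along every ray from the origin, up to radius $L$.*

The module in (b) has the same order of peak DoC as a Gaussian module with the same $\sigma$. Its decay continues for order $N/\log N$ times the Gaussian decay length. The decay also stays as steep as it uniformly can, because every module with range $L$ has $D(n)\lesssim\sigma^2n$ and $\sum_{n=1}^{L-1}D(n)\le2$.

The logarithm comes from the edge of the spectrum. Rescale the range to length about one, and let $K\asymp\sigma L$ be the largest frequency. Cells come in whole numbers, so their density cannot taper smoothly to zero at $K$. The abrupt edge adds an oscillation of size $K/x$ to the slope of $NC$. Our construction overrides it with a decreasing component of slope about $K/x$. This takes order $K$ cells in every octave of detuning, or $K\log K$ cells in all. Part (a) shows that no arrangement avoids this cost.

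### 2.3 A distant sweet spot costs a second logarithm

We next consider the trade-off in the form studied in [4], between the height and the location of the sweet spot.

**Theorem 2.** *For $n\ge n_0$, put*
$$\Delta(N,n)=\min\Big\{\frac1{\log n},\ \frac{N}{n\log^2N}\Big\}.$$

*(a) Every narrow module of $N$ cells with range $\lfloor3n/2\rfloor$ has $D(n)\lesssim\Delta(N,n)$.*

*(b) Some such module has $D(n)\gtrsim\Delta(N,n)$, and $D(m)<D(n)$ for all $1\le m\le0.99n$. For the standard tuning curves, it also has $D(m)<D(n)$ for $1.01n\le m<\lfloor3n/2\rfloor$.*

With standard tuning, the sweet spot can therefore be placed within 1% of any sufficiently large distance. For $n\ge N/\log N$, the product of its location and height has order $N/\log^2N$, in place of $e^{-1/2}$.

The second logarithm has a different origin from the first. A correlation function can fall abruptly by a constant amount at the origin. In the interior of an interval of monotonicity, an abrupt fall must be logarithmically small.

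### 2.4 Independently sampled modules reach about the square root

The modules simulated in [4] have independently sampled cells. This restriction has a large cost for every sampling distribution.

**Theorem 3.**

*(a) Let the $z_i$ be independent, with any common distribution on $|z|\le\pi/(2H)$. For every deterministic $L$ and every $y>0$,*
$$\mathbb P\big(\text{the module has range }L\text{ and }\sigma L\ge y\sqrt N\big)\lesssim y^{-2/3}.$$

*(b) For every $0<\bar\sigma\le\sigma_0$, there is such a distribution, depending on $N$, with the following property. With probability $1-O(1/N)$, we have $\sigma\asymp\bar\sigma$, and the conclusions of Theorem 1(b) hold with $L\asymp\bar\sigma^{-1}\sqrt{N/\log N}$.*

For comparison, take standard 1D tuning and centered Gaussian detunings with fixed standard deviation $\bar\sigma$. The range is then only $O(\bar\sigma^{-1}\sqrt{\log N})$ in probability (Sec. 4.6). Thus, changing the distribution and coordinating the cells each gain a factor $N^{1/2+o(1)}$.

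### 2.5 Gaussian fields and comparisons across directions

The analytical model of [4] uses Gaussian firing fields, which have infinitely many Fourier modes. In that case we determine the power of $N$, though not the power of the logarithm. We can also compare sufficiently different distances along different directions.

**Proposition 4.**

*(a) In 1D, let $\rho$ be a periodized Gaussian of fixed relative width, and require $|z_i|\le1/4$. Every module with range $L$ has $\sigma L\lesssim N$. For each $0<\sigma\le\sigma_0$, some module has $\sigma L\gtrsim N/\log^{3/2}N$.*

*(b) In the 2D setting of Sec. 2.1, fix $0<\delta<1$. There is an integer $Q\asymp1/\delta$ such that, for all sufficiently large multiples $N$ of $Q$ and all $0<\sigma\le\sigma_0$, some narrow module has heterogeneity $\sigma$, range $L\asymp\delta N/(\sigma\log N)$, and*
$$C(x)>C(x')\quad\text{whenever }x,x'\in\Lambda\text{ and }|x|+\delta L\le|x'|\le L.$$

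## 3 Discussion

The constant product found by Dasbehera et al. [4] reflects the Gaussian shape of their variability. When spacings can be chosen freely, a trade-off remains, but its scale grows almost linearly with the number of cells. The amount of variability alone therefore does not determine the range of a de-correlation code.

Sampling frequencies to approximate a kernel is the method of random Fourier features [6], and Theorem 3(b) applies that idea. Persistent fluctuations of square-root size also occur in rotary positional encodings [7]. Theorem 1 shows that coordinated frequencies can keep the decay monotonic far beyond the range that such fluctuations allow a random module.

Our upper bounds are related to Littlewood's conjecture on the $L^1$ norm of exponential sums, proved by Konyagin [8] and by McGehee, Pigno and Smith [9]. Versions for real frequencies on a finite interval, due to Nazarov [10] and to Jaming, Kellay and Saba [11], assume separated frequencies. Detunings may cluster arbitrarily, so we use positivity of the coefficients in place of separation. The test function in Lemma 1 is that of [9].

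The closest extremal problem we know is that of Belov and Konyagin [12], on the constant term of a nonnegative cosine polynomial with integer coefficients. Our sign constraint falls on the slope, and our frequencies are real. The latter freedom lets us round a density to individual cells without losing further logarithms.

**Limitations.** The results are asymptotic. Their constants are large and give no useful design at $N=64$. They concern the noise-free inner product in Eq. 1, and do not cover cosine similarity or a single draw of random phases. Resolving steps of size $1/L$ from spikes would require additional averaging. Some narrowness assumption is needed for the logarithm in Theorem 1: with standard 1D tuning, $z_i=i/N-1/2$ gives $\sigma\asymp1$ and range $N-1$.

**Future directions.** The logarithmic gaps in Theorem 3 and Proposition 4(a) remain open. So does the largest radius within which a 2D module can order all lattice points exactly by Euclidean distance. Theorem 1(a) gives an upper bound for it.

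**Outlook.** Our long-range modules have detunings that are sharply peaked near zero and spread over many octaves. Measuring the shape of the within-module distribution, in addition to its variance, would show whether entorhinal modules use any of this capacity.

## 4 Materials and Methods

Norms on the circle use normalized measure. For an integer $a\ge1$, let
$$J_a(x)=\Big(\frac{\sin(ax/2)}{a\sin(x/2)}\Big)^2.$$
Then $aJ_a(x)=\sum_{|k|<a}(1-|k|/a)e^{ikx}$ is the Fejér kernel, which has $L^1$ norm one.

### 4.1 A Littlewood inequality without separation

The first lemma is the argument of [9], with frequencies grouped by their total weight.

**Lemma 1.** *Let $h=\sum c_ke^{ikx}$ be a trigonometric polynomial, and put $W_k=\sum_{l\ge k}|c_l|$. Then*
$$\sum_{c_k\ne0}\frac{|c_k|^2}{W_k}\le40\|h\|_1.$$

*Proof.* For $j\in\mathbb Z$, let $I_j=\{k:c_k\ne0,\ 2^{j-1}<W_k\le2^j\}$. We only use nonempty $I_j$. Put
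$$f_j=2^{-j}\sum_{k\in I_j}c_ke^{ikx},\qquad E_j=\langle h,f_j\rangle=2^j\|f_j\|_2^2.$$
The sum to be bounded is at most $2\sum E_j$.

Let $g_j$ be $|f_j|$ plus $i$ times its conjugate function. It has only nonnegative frequencies, and $\|g_j\|_2\le\sqrt2\|f_j\|_2$. Define
$$U=\sum_jf_j\exp\Big(-\tfrac1{10}\sum_{l\ge j}g_l\Big).$$
Since $\operatorname{Re}g_l=|f_l|$, the sum of the absolute values of the terms is a lower Riemann sum for $e^{-s/10}$. Thus $|U|\le\int_0^\infty e^{-s/10}ds=10$.

Write the $j$-th term as $f_j+e_j$. The frequencies of $e_j$ are at least $\min I_j$, so $|\langle h,e_j\rangle|\le2^j\|e_j\|_1$. Using $|e^{-w}-1|\le|w|$ for $\operatorname{Re}w\ge0$,
$$|\langle h,e_j\rangle|\le\frac{\sqrt2}{10}2^j\|f_j\|_2\sum_{l\ge j}\|f_l\|_2=\frac{\sqrt2}{10}\sum_{l\ge j}2^{-(l-j)/2}\sqrt{E_jE_l}.$$
By Cauchy–Schwarz, these errors sum to at most $\frac{\sqrt2}{10}(1-2^{-1/2})^{-1}\sum E_j\le\frac12\sum E_j$. Hence $\frac12\sum E_j\le|\langle h,U\rangle|\le10\|h\|_1$. ∎

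**Lemma 2.** *Let $D(n)=\sum_jb_j\sin(\omega_jn)$ be a finite sum with $b_j\ge0$ and $0\le\omega_j\le\pi/2$. For $L\ge3$, put $\ell=\lfloor L/3\rfloor$ and*
$$V=\frac1L\sum_{n=1}^{L-1}|D(n)|,\qquad\beta_k=\sum_{j:\lfloor\ell\omega_j\rfloor=k}b_j,\qquad B_k=\sum_{m\ge k}\beta_m.$$
*Then $\beta_k\lesssim V$ for every $k\ge1$. If $A>0$ and $A\ge\max_{k\ge0}\beta_k$, then also*
$$\sum_{k\ge1}\frac{\beta_k^2}{B_k+A}\lesssim V.$$

*Proof.* Consider the window
$$\Phi(\theta)=\ell^2\int_\theta^\pi J_\ell(u)^3\sin u\,du.$$
It is a nonnegative cosine polynomial of degree less than $L$, and it decreases on $[0,\pi]$. On that interval $J_\ell(u)\le\min\{1,(\pi/\ell u)^2\}$, and $J_\ell(u)\ge\sin^21$ for $u\le2/\ell$. Therefore
$$\Phi(\theta)\lesssim(1+\ell|\theta|)^{-4}\quad(|\theta|\le\pi),\qquad\Phi(1/\ell)-\Phi(2/\ell)\gtrsim1.$$
Integrating the first bound gives $|\widehat\Phi(n)|\lesssim1/\ell$.

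Define
$$c_k=\Big(1-\frac{|k|}{3\ell}\Big)_+\sum_jb_j\big[\Phi(k/\ell-\omega_j)-\Phi(k/\ell+\omega_j)\big].$$
Expanding $\Phi$ in its Fourier series gives
$$h(x):=\sum_kc_ke^{ikx}=-2i\sum_{|n|<L}\widehat\Phi(n)D(n)\cdot3\ell J_{3\ell}(x+n/\ell).$$
Thus $\|h\|_1\lesssim V$.

For $\theta,\omega\in[0,\pi]$, the distance from $\theta+\omega$ to $2\pi\mathbb Z$ is at least $|\theta-\omega|$. So every bracket in $c_k$ is nonnegative when $0\le k\le3\ell$. If $\lfloor\ell\omega_j\rfloor=k\ge1$, the $j$-th bracket is at least $\Phi(1/\ell)-\Phi(2/\ell)$, and the prefactor is at least $1-\pi/6$. Hence
$$\beta_k\lesssim c_k\le\|h\|_1\lesssim V\qquad(k\ge1).$$

The decay of $\Phi$ gives $0\le c_l\lesssim\sum_m\beta_m(1+|l-m|)^{-4}$ for $l\ge1$. Summing over $l\ge k\ge1$, we get
$$W_k\lesssim B_k+A\sum_{m<k}(k-m)^{-3}\lesssim B_k+A.$$
Lemma 1 finishes the proof. ∎

### 4.2 Bounding the range

We prove Theorem 1(a). Index the pairs $(i,\xi)$ by $j$, and set $p_j=a_\xi/N$ and $\omega_j=|\xi\cdot z_i|\le\pi/2$. Then
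$$C(n)=\sum_jp_j\cos(\omega_jn),\qquad D(n)=\sum_jb_j\sin(\omega_jn),\qquad b_j=p_j\sin\omega_j\asymp\frac{\omega_j}N.$$
Since $\Xi$ spans the space, $\sum p_j\omega_j^2\asymp\sigma^2$. In particular, $|D(n)|\le\sum p_j\omega_j\lesssim\sigma$ for all integers $n$. Because $\sigma\lesssim1$, we may assume $L\ge3$.

By monotonicity, $\sum_{n=1}^{L-1}|D(n)|$ telescopes and is at most $2$. Also $\beta_0\le1/\ell$. Lemma 2 therefore gives an $A\asymp1/L$ that bounds every $\beta_k$. It follows that
$$\max_j\omega_j\lesssim N/L,\qquad\max_i|z_i|\lesssim N/L.\tag{2}$$

Let $k_0=\lceil YN/\log N\rceil$, for a large constant $Y$, and put $t=k_0/\ell$. Every nonzero $\beta_k$ with $k\ge k_0$ is $\gtrsim t/N$. Since $\beta_k\le A$,
$$\frac{\beta_k}{B_k+A}\ge\frac{\beta_k}{2(B_{k+1}+A)}\ge\frac12\log\frac{B_k+A}{B_{k+1}+A}.$$
Summing over $k\ge k_0$ and applying Lemma 2,
$$\frac tN\log\Big(1+\frac{B_{k_0}}A\Big)\lesssim\frac1L.$$
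For $Y$ large enough, the logarithm is at most $\frac12\log N$. We have shown that
$$t\asymp\frac N{L\log N},\qquad\sum_{\omega_j\ge t}b_j\lesssim\frac{\sqrt N}L.\tag{3}$$
Combining Eqs. 2 and 3,
$$\sigma^2\lesssim t^2+\max_j\omega_j\sum_{\omega_j\ge t}b_j\lesssim t^2+\frac{N^{3/2}}{L^2}\lesssim t^2.\qquad∎$$

### 4.3 Bounding the sweet spot

We prove Theorem 2(a), with $L=\lfloor3n/2\rfloor$. The partial sums of $\sum_m\sin(m\omega)/m$ are bounded in absolute value by $2$. Thus
$$\sum_{1\le m\le n/2}\frac{C(n-m)-C(n+m)}m=2\sum_jp_j\sin(\omega_jn)\sum_{1\le m\le n/2}\frac{\sin(m\omega_j)}m\le4.$$
The numerators on the left are nonnegative and nondecreasing in $m$. Hence
$$C(n-m)-C(n+m)\le\frac4{\log(n/2m)}\qquad(1\le m<n/2).\tag{4}$$
Taking $m=1$ gives $D(n)\lesssim1/\log n$.

Let $t$ be as in Eq. 3. If $t>1$, then $n\lesssim N/\log N$. In that case $1/\log n\lesssim N/(n\log^2N)$, and we are done.

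Suppose $t\le1$. Let $\chi$ be the even, $2\pi$-periodic trapezoid that equals $1$ on $[0,t]$ and $0$ on $[2t,\pi]$. Its coefficients satisfy $|\widehat\chi(m)|\lesssim\min\{t,1/(tm^2)\}$. By Eq. 3,
$$\sum_m\widehat\chi(m)D(n+m)=\sum_jb_j\chi(\omega_j)\sin(\omega_jn)=D(n)+O(\sqrt N/n).$$

Put $m_0=\lceil\sqrt N/t\rceil$, so that $n/m_0\asymp\sqrt N/\log N$. Telescoping and Eq. 4 give
$$\sum_{|m|<m_0}|D(n+m)|\le C(n-m_0)-C(n+m_0)\lesssim\frac1{\log N}.$$
Since $|D|\lesssim t$ everywhere, the terms with $|m|\ge m_0$ contribute $O(t/\sqrt N)$. Therefore
$$D(n)\lesssim\frac t{\log N}+\frac t{\sqrt N}+\frac{\sqrt N}n\lesssim\frac N{n\log^2N}.\qquad∎$$

### 4.4 Constructing a module with maximal range

We choose numbers $u_1,\dots,u_N\in(0,K]$ and use the real detunings $z_j=\varepsilon u_j$. Equation 1 then defines $C$ at all points of space. For a unit vector $e$,
$$-\frac d{ds}C(se)=\frac\varepsilon N\sum_\xi a_\xi|\xi\cdot e|\,S(\varepsilon|\xi\cdot e|s),\qquad S(x)=\sum_ju_j\sin(u_jx).\tag{5}$$
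Our goal is to make $S$ positive on $(0,3\pi]$. The signs of the $z_j$ do not affect $C$, so they may be alternated to place the spacings on both sides of $\lambda$.

**Rounding a density.** We use van der Corput's lemma [13, Ch. V, Lemma 4.4]. If $f'$ is monotone and $|f'|\le1/2$ on $[a,b]$, then
$$\Big|\sum_{a<k\le b}e^{2\pi if(k)}-\int_a^be^{2\pi if(v)}dv\Big|$$
is bounded by an absolute constant.

**Lemma 3.** *Let $\nu\ge3$ be continuous and nonincreasing on $[a,b]\subset[0,\infty)$, with an antiderivative $F$. Let the $u_j$ be the points of $(a,b]$ at which $F$ is an integer. For $0\le x\le3\pi$,*
$$\sum_ju_j\sin(u_jx)=\int_a^bu\sin(ux)\nu(u)\,du+O(b).$$

*Proof.* The phase $f(v)=xF^{-1}(v)/2\pi$ has monotone derivative $x/(2\pi\nu)\in[0,1/2]$. Apply van der Corput's lemma on each initial subinterval of $[F(a),F(b)]$. Then sum by parts against the increasing weight $F^{-1}\le b$. ∎

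**The density.** For $a>0$, let $\nu_a(u)=(3/a)(1-u/a)_+^2$. This is a probability density on $[0,a]$, and
$$\int_0^au\sin(ux)\nu_a(u)\,du=a\,q(ax),\qquad q(y)=\frac{6(2y+y\cos y-3\sin y)}{y^4}.$$
We have $q(y)>0$ for $y>0$. This classical inequality holds because $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Also $q(y)\lesssim\min\{y,y^{-3}\}$. Put
$$q_0=\min_{[1,3\pi]}q,\qquad\Gamma=\max\{6/q_0,\,43\}.$$

Fix an integer $T\ge0$. We take $T=0$ for Theorem 1, and a large constant $T$ in Sec. 4.5. Let $c_0>0$ be a small constant, independent of $T$. Let $K=2^R$ be the largest power of two with
$$2^TKR\le c_0N.\tag{6}$$
For fixed $T$ and large $N$, we have $K\asymp N/\log N$ and $K\le2c_0N/\log N$.

For $0\le r\le R$, set
$$M_r=K2^{\min\{T,R-r\}},\qquad m_r=\Gamma M_r+2^{-r}N/8.$$
When $c_0$ is small, the surplus $N-3K-\sum m_r$ is at least $N/2$. We add it to $m_R$ for Theorem 1, and to $m_0$ in Sec. 4.5. Then
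$$\nu(u)=3+\sum_{r=0}^Rm_r\nu_{2^r}(u)\qquad(0\le u\le K)$$
is continuous and nonincreasing, with mass $N$. Its sine transform is
$$I(x):=\int_0^Ku\sin(ux)\nu(u)\,du=3\int_0^Ku\sin(ux)\,du+\sum_rm_r2^rq(2^rx).\tag{7}$$

Let $1/K\le x\le3\pi$. The first term on the right has absolute value at most $3K/x+3/x^2\le6K/x$. There is an $r\in\{0,\dots,R\}$ with $2^rx\in[1,3\pi]$, and its term is at least $q_0(\Gamma K/x+N/8)$. All other terms of the sum are positive. Thus
$$I(x)\ge q_0N/8\qquad(1/K\le x\le3\pi).\tag{8}$$

**Proof of Theorem 1(b).** Define $u_j$ by $\int_0^{u_j}\nu=j$. Lemma 3 gives $S=I+O(K)$, so $S\gtrsim N$ on $[1/K,3\pi]$.

Since $m_R\ge N/2$, at least $N/16-1$ of the $u_j$ exceed $K/2$. For $0<x\le1/K$, we therefore have $S(x)\ge(\sin1)\,x\sum u_j^2\gtrsim NK^2x$. Altogether,
$$S(x)\gtrsim N\min\{K^2x,1\}\qquad(0<x\le3\pi).\tag{9}$$

Choose $\varepsilon\asymp\sigma/K$ so that the heterogeneity is exactly $\sigma$. If $\sigma_0$ is small, then $\varepsilon HK\le1/2$, so the module is narrow. Set $L=\lfloor3\pi/(\varepsilon H)\rfloor\asymp K/\sigma$. Since $\max_\xi|\xi\cdot e|\gtrsim1$ uniformly in $e$, Eqs. 5 and 9 give
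$$-\frac d{ds}C(se)\gtrsim\min\{\sigma^2s,1/L\}\qquad(0<s\le L).\tag{10}$$

The value $D(n)$ is the average of this slope over $[n-1,n+1]$ on the $x$-axis. This proves monotonicity and the lower bound on every $D(n)$.

Finally, take $n=\lfloor1/(\varepsilon HK)\rfloor-1\asymp1/\sigma$. All arguments of $S$ in this average are then at most $1/K$. Hence $D(n)\gtrsim\varepsilon^2K^2n\asymp\sigma$. ∎

### 4.5 Constructing a distant sweet spot

We prove Theorem 2(b). We replace part of $\nu$ by pairs of frequencies that interfere constructively at $x=2\pi$. Until $T$ is chosen, implied constants in this section are independent of $T$, and $N$ is large in terms of $T$.

**The pairs.** For integers $k\ge1$, put
$$\gamma_k=\sum_{l=R-T}^{R-1}K2^{R-l-1}(1-k/2^l)_+.$$
This sequence is nonincreasing and vanishes for $k\ge K/2$. By the formula for the Fejér kernel,
$$2\sum_{k\ge1}\gamma_k\cos(kx)=P(x)+O(2^TK),\qquad P(x)=\frac{K^2}2\sum_{l=R-T}^{R-1}J_{2^l}(x)\ge0.\tag{11}$$

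For $0\le r\le R-2$, consider the block $2^r\le k<2^{r+1}$, and let $d_r$ be the integer $M_r/2^r$. Only terms with $l>r$ contribute to $\gamma_k$, so $\gamma_k\le M_r\le kd_r$. Define $\alpha_k\in[0,\pi/2]$ by $\cos\alpha_k=\gamma_k/(kd_r)$. Within a block, $\alpha_k$ is monotone. Place $d_r$ frequencies at each of the points
$$k+v_k^\pm,\qquad v_k^\pm=\frac14\pm\frac{\alpha_k}{2\pi}.$$

We compute their contribution to $S$. Write $x=2\pi\mu+y$, with $\mu=0$ for $x\in(0,\pi]$ and $\mu=1$ for $x\in(\pi,3\pi]$. For either sign,
$$(k+v_k)e^{i(k+v_k)x}=ke^{iky}e^{2\pi i\mu v_k}+kw_ke^{iky}+O(1),$$
where $w_k=e^{2\pi i\mu v_k}(e^{iv_ky}-1)$.

On the block, $kw_k$ has maximum modulus and total variation $O(2^r|y|)$. Partial sums of $e^{iky}$ are at most $\pi/|y|$ in modulus. Summation by parts therefore bounds the total of the last two terms by $O(2^r)$. This also holds at $y=0$, where $w_k=0$.

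The sum of $e^{2\pi i\mu v_k^\pm}$ over both signs is $2$ when $\mu=0$, and $2i\cos\alpha_k$ when $\mu=1$. Up to $O(M_r)$, the block thus contributes $2d_r\sum k\sin(kx)$ in the first case and $2\sum\gamma_k\cos(kx)$ in the second. In both cases, the contribution equals
$$2d_r\int_{2^r}^{2^{r+1}}u\sin(ux)\,du+2\mu\sum_{2^r\le k<2^{r+1}}\gamma_k\cos(kx)+O(M_r).\tag{12}$$
For $\mu=0$, this follows from van der Corput's lemma and summation by parts. For $\mu=1$, the integral is itself $O(2^r)$.

**The remaining cells.** The block uses $2M_r$ cells, so we subtract $2d_r$ from $\nu$ on $[2^r,2^{r+1})$. On this interval,
$$\nu-3\ge\Gamma M_{r+2}\,\nu_{2^{r+2}}\ge\Gamma\cdot\frac{M_r}4\cdot\frac3{16\cdot2^r}\ge2d_r.$$
The remaining density is therefore at least $3$, and its total mass is an integer. Place one frequency wherever its cumulative mass is a positive integer. This brings the total to $N$.

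Apply Lemma 3 on $[0,1]$ and on each dyadic interval up to $K$. The errors sum to $O(K)$. Together with Eqs. 11 and 12, this gives
$$S(x)=I(x)+\mathbf 1_{x>\pi}P(x)+O(2^TKR)\qquad(0<x\le3\pi).\tag{13}$$
For small $c_0$, Eqs. 6 and 8 imply $S\ge q_0N/16+\mathbf 1_{x>\pi}P$ on $[1/K,3\pi]$. On $(0,1/K]$, every term of $S$ is positive.

**Height of the peak.** For $|x-2\pi|\le\pi/K$, each $J_{2^l}(x)$ in Eq. 11 is at least $4/\pi^2$. So $S(x)\gtrsim TK^2$ there.

On the other hand, $M_r2^r\le K^2$ and $\sum_rq(2^rx)\lesssim1$. The surplus was added to $m_0$, so Eq. 7 gives $I(x)\lesssim K^2+N$. Also $P(x)\lesssim4^T$ when $\pi/100\le|x-2\pi|\le\pi$. Hence $S(x)\lesssim K^2$ for all $x\in(0,3\pi]$ with $|x-2\pi|\ge\pi/100$.

**The case $n\ge N/\log N$.** Let $\kappa=\max_\xi|\xi\cdot e_1|$, where $e_1$ points along the $x$-axis, and set $\varepsilon=2\pi/(n\kappa)$. For small $c_0$, we have $n\ge4KH/\kappa$. The module is therefore narrow, and $2\pi/n\le\pi/K$.

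By Eq. 5, the module has range $\lfloor3n/2\rfloor$. For $n\ge200$, it also satisfies
$$D(n)\gtrsim\frac{TK^2}{nN},\qquad D(m)\lesssim\frac{K^2}{nN}\quad(1\le m\le0.99n).$$
For standard tuning, the only nonzero value of $|\xi\cdot e_1|$ is $\kappa$. The second bound then also holds for $1.01n\le m<\lfloor3n/2\rfloor$.

Now fix $T$ so large that the first bound exceeds the second. Since $K\asymp N/\log N$, we obtain $D(n)\gtrsim N/(n\log^2N)$.

**The case $n_0\le n<N/\log N$.** Apply the previous case with $N'=\lfloor n\log n\rfloor\le N$ cells, noting that $n\ge N'/\log N'$. This gives $D(n)\gtrsim1/\log n$. Take $\lfloor N/N'\rfloor$ copies of that module and give the remaining cells zero detuning. Every value of $D$ is multiplied by the same factor in $[1/2,1]$. ∎

### 4.6 Analysis of independently sampled modules

We first record an anti-concentration bound. If $X_1,\dots,X_N$ are independent copies of $X$, with $|X|\le B$ and $\mathbb EX^2>0$, then
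$$\mathbb P\Big(\Big|\sum_iX_i\Big|\le B\Big)\lesssim\frac B{\sqrt{N\,\mathbb EX^2}}.\tag{14}$$
If $\operatorname{Var}X\ge\frac12\mathbb EX^2$, this follows from the Berry–Esseen theorem, whose error here is $O(B/\sqrt{N\operatorname{Var}X})$. Otherwise, $(\mathbb EX)^2>\frac12\mathbb EX^2>\operatorname{Var}X$. We may assume $B^2<N\,\mathbb EX^2/8$, so that $B<N|\mathbb EX|/2$. Chebyshev's inequality then bounds the probability by $4/N$. This suffices because $B^2\ge\mathbb EX^2$.

**Proof of Theorem 3(a).** We may assume $L\ge3$, since otherwise the event is empty unless $y\lesssim1$. By Eq. 2, range $L$ forces $|z_i|\le c_1N/L$ for a constant $c_1$. Conditioning the distribution on this bound can only increase the probability of the event. We therefore assume the bound holds.

Put $\tau^2=\mathbb E|z|^2$ and $s=\tau L/\sqrt N$. Write $D(n)=N^{-1}\sum_i\delta_n(z_i)$, where
$$\delta_n(z)=\sum_\xi a_\xi\sin(\xi\cdot z)\sin(n\,\xi\cdot z).$$
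We have $|\delta_n(z)|\lesssim|z|$. Lemma 2, applied to a single cell, gives
$$|z|\lesssim\frac1L+\frac1L\sum_{n=1}^{L-1}|\delta_n(z)|.$$
Square this, use Cauchy–Schwarz, and take expectations. When $s$ exceeds a constant, we obtain $L^{-1}\sum_n\mathbb E\delta_n^2\gtrsim\tau^2$. Each $\mathbb E\delta_n^2$ is $O(\tau^2)$. So there is a deterministic set $G\subset\{1,\dots,L-1\}$, with $|G|\gtrsim L$, on which $\mathbb E\delta_n^2\gtrsim\tau^2$.

If the module has range $L$, then $|D(n)|\le4/|G|$ for at least half of the $n\in G$. Equation 14, with $B\asymp N/L$, gives
$$\mathbb P(\text{range }L)\le2\max_{n\in G}\mathbb P\big(|D(n)|\le4/|G|\big)\lesssim1/s.$$
This bound is trivial for bounded $s$. Markov's inequality also gives $\mathbb P(\sigma L\ge y\sqrt N)\le s^2/y^2$. Finally, $\min\{1/s,\,s^2/y^2\}\le y^{-2/3}$. ∎

**Proof of Theorem 3(b).** Let $K=2^R$ be within a factor of two of $c\sqrt{N/\log N}$, for a small constant $c$. Sample the $u_j$ from a mixture of the $\nu_{2^r}$. Give weight $2^{-r}/4$ to each $0\le r<R$, and the remaining weight, which exceeds $1/2$, to $r=R$.

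As in Eq. 8, $\mathbb ES(x)\ge q_0N/4$ on $[1/K,3\pi]$. The summands of $S$ are bounded by $K$. For small $c$, Hoeffding's inequality gives $\mathbb P(S(x)<3q_0N/16)\le N^{-2}$ at each such $x$.

Since $|S'|\le NK^2$, a union bound over a grid of $O(K^2)$ points gives $S\ge q_0N/8$ on the whole interval, with probability $1-O(1/N)$. Except with exponentially small probability, at least $N/32$ of the $u_j$ exceed $K/2$. The proof of Theorem 1(b) now applies with $\varepsilon=\bar\sigma/K$. ∎

**Gaussian detunings.** For standard 1D tuning, $\delta_n$ is proportional to $\sin\omega\sin(n\omega)$, where $\omega=2\pi z$ is centered Gaussian with standard deviation $s=2\pi\bar\sigma$. Fix $J$, and take $n_j=j\lceil2\sqrt{\log N}/s\rceil$ for $1\le j\le J$.

By the Gaussian characteristic function, the means of the $\delta_{n_j}$ are $o(N^{-1/2})$. Their covariance matrix tends to a positive multiple of the identity. By the central limit theorem, the probability that all $D(n_j)$ are nonnegative tends to $2^{-J}$. This proves the comparison in Sec. 2.4.

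### 4.7 Extensions to Gaussian fields and across directions

**Proof of Proposition 4(a).** Here $\rho(x)=\sum_{h\ge0}a_h\cos(2\pi hx)$, with $0<a_h\lesssim e^{-ch^2}$.

For the upper bound, reduce all frequencies modulo $2\pi$ and up to sign, so that they lie in $[0,\pi]$. The coefficients $b_j$ remain nonnegative and summable. Every bracket in the proof of Lemma 2 also remains nonnegative. That proof thus gives $b_j\lesssim1/L$ whenever $1/\ell\le\omega_j\le\pi/2$. Applying this to the first harmonic of each cell yields $|z_i|\lesssim N/L$.

For the lower bound, use the frequencies of Theorem 1(b), and put $x=2\pi\varepsilon s$. The slope $-C'(s)$ is a positive multiple of $\sum_hha_hS(hx)$. If $0<x\le3\pi/h_0$, all terms with $h\le h_0$ are nonnegative, and the term $h=1$ obeys Eq. 9.

For every $h\ge1$, we have $|S(hx)|\le NKh\min\{K^2x,1\}$. Choose $h_0$ to be a large multiple of $\sqrt{\log N}$, so that $K\sum_{h>h_0}h^2a_h=o(1)$. The slope is then positive up to a distance of order $1/(\varepsilon h_0)\asymp N/(\sigma\log^{3/2}N)$. ∎

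**Proof of Proposition 4(b).** Let $C_0$ be the correlation from Theorem 1(b) with $N/Q$ cells. Take $Q$ copies of this module, multiplying their detunings by the $Q$-th roots of unity. The new $C$ is the average of $Q$ rotations of $C_0$, so Eq. 10 still holds.

We have $C_0(x)=\sum_\xi a_\xi\varphi(\varepsilon\,\xi\cdot x)$, where $\varphi$ is even, bounded by $1$ in absolute value, and decreasing on $[0,3\pi]$. On any circle $|x|=s\le L$, the total variation of $C_0$ is therefore at most $8$. It follows that $C(x)$ is within $8/Q$ of the circular mean $\overline C(s)$ of $C_0$.

By Eq. 10, $-\overline C{}'(s)\gtrsim1/L$ on $[\delta L/2,L]$ once $N$ is large in terms of $\delta$. Thus $\overline C(|x|)-\overline C(|x'|)\gtrsim\delta$ for the stated pairs, with a constant independent of $Q$. This exceeds $16/Q$ for a suitable $Q\asymp1/\delta$. ∎
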